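# A one-threshold proof of the asymptotic normality of kernel tail risk estimators for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

## 1 Tail risk measures

Consider a loss $Y\in\mathbb R$ observed together with a covariate $X\in\mathbb R^p$. For $a\ge 0$ and $y>0$, put
$$\varphi_a(y|x)=\mathbb E(Y^a\,\mathbb I\{Y>y\}\mid X=x).$$
The case $a=0$, defined for all real $y$, is the conditional survival function $\bar F(y|x)$. The Regression Value-at-Risk and the Regression Conditional Tail Moment of level $\alpha$ are
$$\mathrm{RVaR}(\alpha|x)=\inf\{y:\bar F(y|x)\le\alpha\},\qquad \mathrm{RCTM}_a(\alpha|x)=\mathbb E(Y^a\mid Y>\mathrm{RVaR}(\alpha|x),\,X=x).$$
The regression versions of the tail expectation, the tail variance and the Conditional Value-at-Risk are functions of these quantities.

Theorem 1 of El Methni, Gardes and Girard [EGG] states that the kernel estimators of RVaR and RCTM are jointly asymptotically Gaussian when the tail is heavy and $\alpha=\alpha_n\to0$ slowly enough. The goal of this note is a short proof of that theorem. Its only non-elementary tools are Karamata's integral theorem and Lyapunov's central limit theorem.

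Two hypotheses of [EGG] have to be made precise, because the statement is otherwise false (Section 4). For the RVaR coordinate, the normalization assumption must be read as covering $\bar F$ itself, or be replaced by the necessary and sufficient condition (Q) below. Also, the oscillation condition must cover some moment orders beyond those being estimated.

**Earlier work.** The theorem is stated without proof in [EGG]. The journal version is El Methni et al. [2014], extended to other domains of attraction in El Methni et al. [2018]. The usual method in this literature is to prove a joint central limit theorem at several moving thresholds and then invert it; see Daouia et al. [2011] and Gardes and Girard [2012] for quantiles. As I recall it, the published proof for tail moments follows this method and inverts the estimator of each $\varphi_a$. I did not have that proof at hand.

Here the central limit theorem is applied once, at the true quantile. A one-line variance bound locates the estimated quantile, and a mean-value identity then handles all the moments. For $a>0$, neither an inverse nor a local expansion of $\varphi_a$ is needed. No conditional density, expansion of the bias of the density estimator, or empirical process theory is used.

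The ingredients have precedents at a fixed level and without covariate. Step 2 below adapts the monotonicity argument of Ghosh [1971]. Step 3 expresses the first-order insensitivity to the threshold that underlies Rockafellar and Uryasev [2000]; the closest statement I know is Corollary 2.1 of Wei and Zitikis [2022]. Zwingmann and Holzmann [2016] showed, through the argmax theorem, that the expected shortfall needs less regularity than the quantile. The normalization $k_n$ is taken from Gardes and Girard [2012].

## 2 Estimators and asymptotic results

**Estimators.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and fix $x\in\mathbb R^p$. Let $K$ be a bounded density supported in the unit ball, let $h_n\to0$, and write $K_i=K((x-X_i)/h_n)$. Define
$$\hat\varphi_{a,n}(y|x)=\sum_{i=1}^nK_iY_i^a\,\mathbb I\{Y_i>y\}\Big/\sum_{i=1}^nK_i,$$
$$\widehat{\mathrm{RVaR}}_n(\alpha|x)=\inf\{y:\hat\varphi_{0,n}(y|x)<\alpha\},\qquad \widehat{\mathrm{RCTM}}_{a,n}(\alpha|x)=\frac1\alpha\,\hat\varphi_{a,n}\big(\widehat{\mathrm{RVaR}}_n(\alpha|x)\,\big|\,x\big).$$
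Where these expressions are undefined they may be given any value, since the proof shows that this event has probability tending to $0$.

**Assumptions.** A function $\ell$ is called *normalized* if, for large $y$,
$$\ell(y)=c\exp\int_{y_0}^y\varepsilon(u)\,\frac{du}{u},\qquad c>0,\quad \varepsilon(u)\to0\ \text{ as }u\to\infty.$$
The assumptions of [EGG] are the following.

**(F.1)** There is $\gamma(x)>0$ such that $\bar F(\lambda y|x)/\bar F(y|x)\to\lambda^{-1/\gamma(x)}$ as $y\to\infty$, for all $\lambda>0$.

**(F.2)** The function $y\mapsto y^{-a\gamma(x)}\,\mathrm{RCTM}_a(1/y|x)$ is normalized for each $a\in[0,1/\gamma(x))$.

**(L)** $X$ has a Lipschitz density $g$.

Since $\mathrm{RCTM}_0=1$, the case $a=0$ of (F.2) is empty when taken literally. Its natural reading, which is also part of assumption (A.1) in Gardes and Girard [2012], is

**(F.2$_0$)** The function $y\mapsto y^{1/\gamma(x)}\bar F(y|x)$ is normalized.

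Both readings are covered below. For a fixed $\xi\in(0,1)$, the oscillation of order $a$ is
$$\omega_n(a)=\sup\left\{\left|\frac{\varphi_a(z|x)}{\varphi_a(z|x')}-1\right|:\ \left|\frac{z}{\mathrm{RVaR}(\alpha_n|x)}-1\right|\le\xi,\ \ \|x'-x\|\le h_n\right\}.$$
If (L) holds and $g(x)>0$, then $\mathbb EK_1^r=h_n^p\int K^r(v)g(x-h_nv)\,dv\sim h_n^pg(x)\int K^r$ for $r=1,2$. Hence
$$k_n:=n\alpha_n\frac{(\mathbb EK_1)^2}{\mathbb EK_1^2}\ \sim\ nh_n^p\alpha_n\,\frac{g(x)}{\|K\|_2^2}.\tag{1}$$

**Theorem 1.** *Assume (F.1), (L), and at least one of (F.2) and (F.2$_0$). Take $0\le a_1<\dots<a_J$, set $A=\{0,a_1,\dots,a_J\}$, and suppose that*

- *$g(x)>0$ and $2a_J\gamma(x)<1$;*
- *$\alpha_n\to0$ and $nh_n^p\alpha_n\to\infty$;*
- *$\sqrt{nh_n^p\alpha_n}\;\omega_n(a)\to0$ and $\omega_n(a+a')\to0$ for all $a,a'\in A$, and $\omega_n(b)\to0$ for some $b\in(2a_J,1/\gamma(x))$.*

*Consider the random vector*
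$$\sqrt{nh_n^p\alpha_n}\left\{\left(\frac{\widehat{\mathrm{RCTM}}_{a_j,n}(\alpha_n|x)}{\mathrm{RCTM}_{a_j}(\alpha_n|x)}-1\right)_{1\le j\le J},\ \frac{\widehat{\mathrm{RVaR}}_n(\alpha_n|x)}{\mathrm{RVaR}(\alpha_n|x)}-1\right\}$$
*and the law $\mathcal N\big(0,\|K\|_2^2\,\gamma^2(x)\Sigma(x)/g(x)\big)$, where, for $1\le i,j\le J$,*
$$\Sigma_{i,j}(x)=a_ia_j\,\frac{2-(a_i+a_j)\gamma(x)}{1-(a_i+a_j)\gamma(x)},\qquad\Sigma_{j,J+1}(x)=\Sigma_{J+1,j}(x)=a_j,\qquad\Sigma_{J+1,J+1}(x)=1.$$

*(i) Under (F.2$_0$), the vector converges in distribution to this law.*

*(ii) With or without (F.2$_0$), its first $J$ coordinates converge to the corresponding marginal. The whole vector converges to this law if and only if*
$$r_n(t):=\sqrt{k_n}\left(\frac{\mathrm{RVaR}\big(\alpha_n(1-t/\sqrt{k_n})\,|\,x\big)}{\mathrm{RVaR}(\alpha_n|x)}-1\right)\longrightarrow\gamma(x)\,t\quad\text{for all }t\in\mathbb R.\tag{Q}$$

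Part (i) is the theorem of [EGG], and part (ii) determines exactly what holds under the literal reading of (F.2). The matrix $\Sigma(x)$ is misprinted in the copy of [EGG] that I used. For $a_1=1$, the formula above gives $\gamma^2\Sigma_{1,1}=2\gamma^2(1-\gamma)/(1-2\gamma)$, the constant for the tail expectation in their Corollary 1.

**Conditions on the sequences.** The bias condition of [EGG] is $\sqrt{nh_n^p\alpha_n}\,(h_n\vee\max_a\omega_n(a))\to0$. With $a$ ranging over $[0,1/\gamma(x))$, where the oscillation is defined there, it implies the third condition of Theorem 1. The requirement $\sqrt{nh_n^p\alpha_n}\,h_n\to0$ is not needed, and (L) is used only through the continuity of $g$ at $x$.

## 3 Proof of Theorem 1

The two classical results are used in the following form.

- **Karamata** (Bingham et al. [1987], Proposition 1.5.10). If $f>0$ is regularly varying with index $\rho<-1$, then $\int_y^\infty f\sim yf(y)/(-\rho-1)$ as $y\to\infty$.
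- **Lyapunov** (a case of van der Vaart [1998], Proposition 2.27). For each $n$, let $V_1,\dots,V_n$ be i.i.d. random vectors. If $n\operatorname{Cov}(V_1)\to\Gamma$ and $n\mathbb E\|V_1\|^s\to0$ for some $s>2$, then $\sum_i(V_i-\mathbb EV_i)\xrightarrow{d}\mathcal N(0,\Gamma)$.

The point $x$ and most indices $n$ are now omitted, and $n$ is large. Write
$$Q=\mathrm{RVaR}(\cdot|x),\quad q=Q(\alpha),\quad\hat q=\widehat{\mathrm{RVaR}}_n(\alpha|x),\quad m_a=\frac1{1-a\gamma}.$$
For $|t|<\sqrt k$, let $y(t)=Q(\alpha(1-t/\sqrt k))$. This function is non-decreasing, and $y(0)=q\to\infty$.

### Two preliminary facts

**Lemma 1.** *Fix $t\in\mathbb R$ and $a\in[0,1/\gamma)$. Under the assumptions of Theorem 1,*
$$\bar F(y(t))=\alpha(1-t/\sqrt k),\qquad y(t)/q\to1,\qquad\mathrm{RCTM}_a(\alpha)=\varphi_a(q)/\alpha\sim m_aq^a.$$
*Moreover, (F.2$_0$) implies (Q).*

*Proof.* The function $\bar F$ is continuous near infinity. This is clear under (F.2$_0$). Under (F.2), a tail moment of positive order is strictly monotone near level $0$, whereas an atom at $z$ would make it constant on $[\bar F(z),\bar F(z-))$. Hence $\bar F(Q(u))=u$ for small $u$, which gives the two equalities.

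For $\lambda>1$, (F.1) gives $\bar F(\lambda q)<\bar F(y(t))<\bar F(q/\lambda)$ eventually, so $y(t)/q\to1$. Karamata's theorem gives
$$\varphi_a(q)=\alpha q^a+a\int_q^\infty z^{a-1}\bar F(z)\,dz\sim m_a\,\alpha q^a.$$
Finally, under (F.2$_0$),
$$\log(1-t/\sqrt k)=\int_q^{y(t)}\Big(\varepsilon(u)-\frac1\gamma\Big)\frac{du}u=-\Big(\frac1\gamma+o(1)\Big)\log\frac{y(t)}q,$$
which yields (Q). ∎

**Lemma 2.** *Let $H_n$ be non-decreasing random functions, defined on intervals that eventually contain any bounded set. Suppose that $H_n(t)\to H(t)$ in probability for each $t$, with $H$ continuous and non-random. If $T_n=O_P(1)$, then $H_n(T_n)=H(T_n)+o_P(1)$.*

*Proof.* This is Pólya's argument. Given $M,\delta>0$, take a finite grid from $-M$ to $M$ along which the increments of $H$ are at most $\delta$. By monotonicity, $\sup_{[-M,M]}|H_n-H|\le\delta+\max_{\rm grid}|H_n-H|=\delta+o_P(1)$. Since $P(|T_n|>M)$ is uniformly small for large $M$, the result follows. ∎

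### Step 1. The central limit theorem at the true quantile

The weights $w_i=K_i/(n\alpha\,\mathbb EK_1)$ satisfy
$$n\mathbb Ew_1=\frac1\alpha,\qquad n\mathbb Ew_1^2=\frac1{\alpha k},\qquad0\le w_i\le\frac Ck$$
for a constant $C$, and
$$\frac{\hat\varphi_a(z)}\alpha=\frac1W\sum_iw_iY_i^a\,\mathbb I\{Y_i>z\},\qquad W=\alpha\sum_iw_i .$$
Since $W$ has mean $1$ and variance at most $\alpha/k$, we have $W=1+o_P(k^{-1/2})$. If $\omega_n(a)\to0$ and $|z/q-1|\le\xi$, conditioning on $X_1$ gives
$$n\,\mathbb E\big(w_1^rY_1^a\,\mathbb I\{Y_1>z\}\big)=k^{1-r}\,\frac{\varphi_a(z)}\alpha\,\big(1+O(\omega_n(a))\big),\qquad r=1,2.\tag{2}$$

Let $V_i=\sqrt k\,w_i\big((Y_i/q)^a\,\mathbb I\{Y_i>q\}\big)_{a\in A}$. By (2) and Lemma 1,
$$n\mathbb EV_{1,a}=\sqrt k\,\frac{\varphi_a(q)}{\alpha q^a}+o(1),\qquad n\mathbb E(V_{1,a}V_{1,a'})\to m_{a+a'},$$
and $n\,\mathbb EV_{1,a}\,\mathbb EV_{1,a'}=O(k/n)\to0$. Choose $s>2$ with $sa_J\le b$. The bound $w_1^s\le(C/k)^{s-1}w_1$ and (2) at order $b$ give $n\mathbb E\|V_1\|^s=O(k^{1-s/2})\to0$.

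Lyapunov's theorem therefore applies. Dividing $\sum_iV_i=O_P(\sqrt k)$ by $W$ changes it only by $o_P(1)$. Thus
$$G_a:=\sqrt k\;\frac{\hat\varphi_a(q)-\varphi_a(q)}{\alpha q^a}\ \xrightarrow{d}\ N_a\quad\text{jointly in }a\in A,\tag{3}$$
where $(N_a)$ is a centered Gaussian vector with $\mathbb E(N_aN_{a'})=m_{a+a'}$.

### Step 2. Locating the estimated quantile

The function $D(t)=\sqrt k\,\big(\hat\varphi_0(y(t))/\alpha-1\big)$ is non-increasing, and $D(0)=G_0$. For fixed $t$,
$$W\,\big(G_0-D(t)\big)=\sum_i\Delta_i,\qquad\Delta_i=\sqrt k\,w_i\big(\mathbb I\{Y_i>q\}-\mathbb I\{Y_i>y(t)\}\big).$$
By (2) and Lemma 1, this sum has mean $t+o(1)$. The $\Delta_i$ have a constant sign and are bounded by $C/\sqrt k$, so its variance is at most $Ck^{-1/2}|n\mathbb E\Delta_1|\to0$. Hence $G_0-D(t)\to t$ in probability.

Fix $\delta>0$. Lemma 2 allows the substitution $t=G_0\pm\delta$, which gives
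$$D(G_0-\delta)=\delta+o_P(1),\qquad D(G_0+\delta)=-\delta+o_P(1).$$
So, with probability tending to one, $\hat\varphi_0$ is above $\alpha$ at $y(G_0-\delta)$ and below $\alpha$ at $y(G_0+\delta)$. On that event,
$$y(G_0-\delta)\le\hat q\le y(G_0+\delta),\tag{4}$$
and $\sqrt k\,(\hat\varphi_0(\hat q)/\alpha-1)$ lies between $D(G_0+\delta)$ and $D(G_0-\delta)$. Also $y(G_0\pm\delta)/q\to1$ in probability, by Lemmas 1 and 2. Since $\delta$ is arbitrary,
$$\hat q/q=1+o_P(1),\qquad\sqrt k\,\big(\hat\varphi_0(\hat q)/\alpha-1\big)=o_P(1).\tag{5}$$
This argument allows ties among the $Y_i$.

### Step 3. From the quantile to all the moments

When the threshold moves from $q$ to $\hat q$, only observations lying between the two enter or leave the sums. The weights are non-negative, so on the event $\hat q>0$,
$$\hat\varphi_a(\hat q)-\hat\varphi_a(q)=\theta_a\,q^a\big(\hat\varphi_0(\hat q)-\hat\varphi_0(q)\big)$$
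for some $\theta_a$ between $1$ and $(\hat q/q)^a$. By (5), the right-hand side multiplied by $\sqrt k/(\alpha q^a)$ equals $-G_0+o_P(1)$. Adding $G_a$ and dividing by $\varphi_a(q)/(\alpha q^a)\to m_a$, we obtain
$$\sqrt k\left(\frac{\widehat{\mathrm{RCTM}}_a(\alpha)}{\mathrm{RCTM}_a(\alpha)}-1\right)=\frac{G_a-G_0}{m_a}+o_P(1),\qquad a\in A.\tag{6}$$

For the quantile, put $R_n=\sqrt k\,(\hat q/q-1)$. Then (4) reads $r_n(G_0-\delta)\le R_n\le r_n(G_0+\delta)$. Under (Q), Lemma 2 turns these bounds into $\gamma(G_0\pm\delta)+o_P(1)$, so
$$R_n=\gamma G_0+o_P(1).\tag{7}$$

### Step 4. The covariance matrix

By (3), the right-hand sides of (6) and (7) converge jointly to a centered Gaussian vector. Its covariances are $\mathbb E(\gamma N_0)^2=\gamma^2$,
$$\mathbb E\Big(\gamma N_0\,\frac{N_a-N_0}{m_a}\Big)=\gamma\,\frac{m_a-1}{m_a}=\gamma^2a,$$
$$\mathbb E\Big(\frac{N_a-N_0}{m_a}\cdot\frac{N_{a'}-N_0}{m_{a'}}\Big)=\frac{m_{a+a'}-m_a-m_{a'}+1}{m_am_{a'}}=\gamma^2aa'\,\frac{2-(a+a')\gamma}{1-(a+a')\gamma}.$$
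In view of (1), the first $J$ coordinates always have the stated limit, and so does the whole vector under (Q). Since (F.2$_0$) implies (Q), part (i) is proved.

### Necessity of (Q)

Only this claim of part (ii) remains. By (4), for fixed $t$ and $\delta>0$,
$$P(R_n\le r_n(t))\ge P(G_0\le t-\delta)-o(1),\qquad P(R_n\ge r_n(t))\ge P(G_0\ge t+\delta)-o(1).$$
If $R_n\xrightarrow{d}\mathcal N(0,\gamma^2)$, its distribution function converges uniformly. With $\Phi$ the standard Gaussian distribution function, it follows that
$$\Phi(t-\delta)-o(1)\le\Phi(r_n(t)/\gamma)\le\Phi(t+\delta)+o(1).$$
Letting $\delta\to0$ gives $r_n(t)\to\gamma t$. ∎

## 4 Illustration on two examples

These examples justify the two clarifications made in Section 1. They play no part in the proof. In both, $p=1$, $x=0$ and $X$ is standard Gaussian.

**The literal reading of (F.2) does not suffice for the RVaR.** Let $Y$ be independent of $X$, with
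$$Q(1/s)=\big(s+\tfrac12\sin s\big)^\gamma,\qquad s>1,$$
where $2a_J\gamma<1$. All the oscillations vanish, and (F.1) holds because $\bar F(y)\sim y^{-1/\gamma}$. The function $M(s)=\mathrm{RCTM}_a(1/s)=s\int_0^{1/s}Q^a(u)\,du$ satisfies
$$\frac{sM'(s)}{M(s)}=1-\frac{Q^a(1/s)}{M(s)}\longrightarrow a\gamma,$$
so (F.2) holds too.

Take $h_n=n^{-1/2}$ and $1/\alpha_n=2\pi\lceil\log n\rceil$, which satisfy all the rate conditions of [EGG]. Replacing $\alpha_n$ by $\alpha_n(1-t/\sqrt{k_n})$ moves $s=1/\alpha_n$ by $(1+o(1))\,st/\sqrt{k_n}$, which tends to $0$. The derivative of $s+\frac12\sin s$ at multiples of $2\pi$ is $3/2$, so $r_n(t)\to\frac32\gamma t$ and (Q) fails. The argument for (7) shows that the asymptotic variance of the RVaR estimator is $9/4$ times the value in Theorem 1.

**The oscillation condition cannot be restricted to the orders in $A$.** Let $J=1$, $a_1=1$, $\xi=1/2$ and $h_n=\alpha_n=n^{-1/3}$. Let $\bar F(y|0)=y^{-3}$ for $y\ge1$, so that $q=h_n^{-1/3}$. For $x'\ne0$, put $u=2(|x'|\wedge1)^{-1/3}$ and
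$$\bar F(y|x')=\begin{cases}y^{-3},&1\le y\le u,\\[2pt] u^{-3}\big(1+\tfrac23(y/u-1)\big)^{-4},&y>u.\end{cases}$$
Each of these laws satisfies (F.1), (F.2) and (F.2$_0$). For $1\le z\le u$, integration gives
$$\varphi_0(z|x')=\varphi_0(z|0),\qquad\varphi_1(z|x')=\varphi_1(z|0),\qquad\varphi_2(z|x')=\varphi_2(z|0)-\frac1{4u}.$$
When $|x'|\le h_n$ we have $u\ge2q$. Hence $\omega_n(0)=\omega_n(1)=0$ for large $n$, and $\varphi_b(q|x')=O(\alpha q^b)$ uniformly in such $x'$ for each $b\in(2,3)$.

The proof of Section 3 therefore applies, except that $\mathbb EN_1^2$ equals $3-c$ instead of $m_2=3$, where
$$c=\frac1{8\|K\|_2^2}\int K^2(v)\,|v|^{1/3}\,dv>0.$$
The asymptotic variance of the $\mathrm{RCTM}_1$ estimator is then $1-c$ times the value in Theorem 1.

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. [1987]. *Regular Variation*. Cambridge University Press.

Daouia, A., Gardes, L., Girard, S. and Lekina, A. [2011]. Kernel estimators of extreme level curves. *Test* 20, 311–333.

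[EGG] El Methni, J., Gardes, L. and Girard, S. *Nonparametric estimation of tail risk measures from heavy-tailed distributions*.

El Methni, J., Gardes, L. and Girard, S. [2014]. Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. *Scandinavian Journal of Statistics* 41, 988–1012.

El Methni, J., Gardes, L. and Girard, S. [2018]. Kernel estimation of extreme regression risk measures. *Electronic Journal of Statistics* 12, 359–398.

Gardes, L. and Girard, S. [2012]. Functional kernel estimators of large conditional quantiles. *Electronic Journal of Statistics* 6, 1715–1744. arXiv:1107.2261.

Ghosh, J. K. [1971]. A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* 42, 1957–1961.

Rockafellar, R. T. and Uryasev, S. [2000]. Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

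van der Vaart, A. W. [1998]. *Asymptotic Statistics*. Cambridge University Press.

Wei, Y. and Zitikis, R. [2022]. Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

Zwingmann, T. and Holzmann, H. [2016]. Asymptotics for the expected shortfall. arXiv:1611.07222.
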